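# Worst-Case Iteration Counts in Fixed Dimension for $\ell_1$ Principal and Independent Components and for $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust principal and independent components are often computed by fixed point iterations which increase the $\ell_1$ norm of projected data. For $r$ orthonormal components of $n$ points in $\mathbb{R}^m$, with $m\ge2$ fixed, the worst-case number of steps which change the signs of the projected data is shown to be $\Theta(n^D)$, where $D=mr-r(r+1)/2$. This holds for the undamped iteration with any $r$. For $r=1$ it also holds for the scheme of Keeling and Kunisch with any step size up to the reciprocal of the maximal merit. The slow examples are centered and sphered. A related construction shows that Lloyd's method, with fixed $k\ge2$ clusters in fixed dimension $d\ge5$, can require $\Omega(n^{(k-1)\lfloor(d-3)/2\rfloor})$ iterations. In this range the classical bound $O(n^{kd})$ is therefore optimal up to a constant factor in the exponent. All counts refer to exact arithmetic without a stopping tolerance.

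**Keywords:** principal component analysis, independent component analysis, $\ell_1$ maximization, $k$-means, convergence of iterative methods

## 1 Introduction

This work concerns the cost of iterations which alternate between partitioning a data set and fitting a few vectors to the partition. Such methods are popular because they seem to avoid a search through all possible partitions. Yet the usual proof of termination observes only that no partition occurs twice. The question addressed here is whether the bound obtained in this way can be attained when the dimension is fixed and the sample grows.

Keeling and Kunisch [10] determine robust independent components by maximizing the $\ell_1$ norm of projections of sphered data. They propose an iteration for one component at a time and prove its local stability. They also mention the alternative of determining all components together. The same merit function underlies $\ell_1$ principal component analysis (PCA), where the standard iterations are those of Kwak [12] for one component and of Nie et al. [16] for several. Wang, Liu and So [18] point out that the convergence rates of these two iterations are unknown. Yang [19] proves finite termination, under a rank condition in the case of several components, and gives step bounds involving data-dependent constants.

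It is shown in Theorems 1 and 2 that, for $r$ components of $n$ points in $\mathbb{R}^m$ with $m\ge2$ fixed, the worst-case number of changes of partition is

$$\Theta(n^D),\qquad D=mr-\tfrac12r(r+1).\tag{1.1}$$

This applies to the iterations of [12] and [16] whenever they are well defined. It applies to the iteration of [10] when the step size is at most the reciprocal of the maximal merit. The exponent $D$ is the number of degrees of freedom of the components. Thus one component can take of order $n^{m-1}$ steps, which is the order of the number of candidates inspected by the *global* solver of [15]. A complete rotation for independent component analysis (ICA), computed simultaneously, can take of order $n^{m(m-1)/2}$ steps.

The corresponding question for Lloyd's $k$-means method [13] has a longer history; see the survey [5]. Inaba, Katoh and Imai [9] bound the number of Voronoi partitions of $n$ points in $\mathbb{R}^d$ by $O(n^{kd})$. Dasgupta [6] and Har-Peled and Sadri [8] give lower bounds of order $n$. The superpolynomial examples of Arthur and Vassilvitskii [3] and Vattani [17] use a number of clusters which grows with $n$. The hardness result of [14] for two clusters concerns a different method in unbounded dimension. For fixed $k$ and $d$, no superlinear lower bound appears to have been published. It follows from Theorem 3 that the worst-case count is

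$$n^{\Theta(kd)}\qquad\text{for}\quad k\ge2,\quad d\ge5,\quad n\ge(20kd)^2,\tag{1.2}$$

with absolute constants in the exponent.

The lower bounds come from counters built into the data. Gadgets which restart one another are used in [3] and [17]. The back-and-forth order of Section 5 goes back to Klee and Minty [11] and, in fixed dimension, to the deformed products of Amenta and Ziegler [1]. Long transients in symmetric threshold networks are known from Goles and Olivos [7]. The first new ingredient here is a counter of arbitrary base whose interaction matrix is a Gram matrix and which uses only one dimension per digit. The second is a cancellation which lets different pairs of clusters reuse the same dimensions.

The schemes are summarized in Section 2, and the threshold systems which model them are introduced in Section 3. The upper bound is proved in Section 4. In Section 5 a counter is constructed, and in Section 6 it is realized by sphered data. Lloyd's method is treated in Section 7, and conclusions are drawn in Section 8.

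## 2 Summary of $\ell_1$ Schemes for PCA and ICA

Let the data be the columns $y_j$ of $Y\in\mathbb{R}^{m\times n}$, where $m\ge2$. They are *sphered* if $YY^{\mathrm T}=nI$. The data constructed in Section 6 are also invariant under $y\mapsto-y$, so they are centered with respect to both the mean and the geometric median. Euclidean and Frobenius inner products are denoted by $\langle\cdot,\cdot\rangle$ and the associated norms by $\|\cdot\|$.

For $1\le r\le m$, components are sought by maximizing

$$G(U)=\sum_{j=1}^n\|U^{\mathrm T}y_j\|_{\ell_1}\quad\text{over}\quad\mathbb{S}=\{U\in\mathbb{R}^{m\times r}:U^{\mathrm T}U=I\}.\tag{2.1}$$

The manifold $\mathbb{S}$ has the dimension $D$ of (1.1). Note that $D\ge m-1$ and $D\ge mr/4$.

For $X\in\mathbb{R}^{m\times r}$ of rank $r$, set $\operatorname{pol}(X)=X(X^{\mathrm T}X)^{-1/2}$. This is the unique maximizer of $\langle X,\cdot\rangle$ on $\mathbb{S}$, and the maximum is the nuclear norm $\|X\|_*$. Let $\sigma$ be the entrywise sign, with $\sigma(0)=0$. Given damping parameters $\beta_t\ge0$, consider

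$$S_t=\sigma(Y^{\mathrm T}U_t),\qquad U_{t+1}=\operatorname{pol}(\beta_tU_t+YS_t),\qquad t=0,1,\dots\tag{2.2}$$

The iteration is *well defined* if each argument of $\operatorname{pol}$ has rank $r$. With $\beta_t=0$ it is the method of [16], which reduces for $r=1$ to that of [12]. The scheme of [10, (5.11)] obtains $u_{t+1}$ by normalizing

$$u_t+\tau\,[\,Y\sigma(Y^{\mathrm T}u_t)-G(u_t)u_t\,].\tag{2.3}$$

For $0<\tau\le1/\max G$ this is (2.2) with $r=1$ and $\beta_t=1/\tau-G(u_t)\in[0,1/\tau]$. It is always well defined, because (2.3) has inner product $1$ with $u_t$.

An index $t$ with $S_{t+1}\ne S_t$ is called a *sign change*. Without damping, the iteration becomes stationary as soon as $S_{t+1}=S_t$, so sign changes count its steps. With damping, their number is a lower bound for the time needed to settle the partition.

## 3 Threshold Approach to Slow Convergence

A *threshold system* consists of a finite set $J$ of *switches*. Each switch has a vector $a_j$ in a Euclidean space and a threshold $\theta_j\in\mathbb{R}$. For $x\in[0,1]^J$ define

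$$z(x)=\sum_{j\in J}x_ja_j,\qquad h_j(x)=\langle a_j,z(x)\rangle-\theta_j.\tag{3.1}$$

The number $h_j(x)$ is the *field* of switch $j$. A state $x'\in\{0,1\}^J$ is the *successor* of $x$ if $(2x_j'-1)h_j(x)>0$ for all $j$. A *simple run* of length $T$ is a sequence $x^0,\dots,x^T\in\{0,1\}^J$ with two properties:

1. For $\nu<T$, the state $x^{\nu+1}$ is the successor of $x^\nu$ and differs from it in exactly one entry.
2. The state $x^T$ is its own successor.

As an example, take $a_i=1\in\mathbb{R}$ and $\theta_i=i-\frac32$ for $i=1,\dots,K$. Such an ordered family is said to be at *position* $p$ when exactly its first $p$ switches are on. At this position $h_i=p-i+\frac32$, so the position advances by one until it reaches $K$.

One dimension thus supports a run of linear length. In Section 5 each additional dimension is used to drive all earlier ones back and forth many times. In Section 6 each switch becomes a data point near a separating hyperplane. Since only one switch is ready to change at any time, damping delays the run without diverting it.

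## 4 Upper Bound for the Iterative Schemes

The following is the case of degree two of the bound of Basu, Pollack and Roy [4].

**Lemma 1** *Let $\mathcal{V}\subset\mathbb{R}^N$ be an algebraic set of dimension $D\ge1$, defined by polynomials of degree at most two. Then $s\ge D$ polynomials of degree at most two realize on $\mathcal{V}$ at most*

$$2\cdot3^{N-1}\sum_{i=0}^D\binom si4^i\le3^N\Big(\frac{4es}{D}\Big)^D\tag{4.1}$$

*sign vectors in $\{-1,0,1\}^s$.*

The undamped case of the next lemma is the monotonicity argument of [12], [16] and [19].

**Lemma 2** *Let (2.2) be well defined, and suppose that $r=1$ or that all $\beta_t$ vanish. If $S_t=S_{t'}$ with $t<t'$, then $S_t=S_{t+1}=\dots=S_{t'}$.*

*Proof:* Without damping,

$$\|YS_{t+1}\|_*\ge\langle YS_{t+1},U_{t+1}\rangle=G(U_{t+1})\ge\langle YS_t,U_{t+1}\rangle=\|YS_t\|_*.\tag{4.2}$$

Hence $S_t=S_{t'}$ forces equality in (4.2). Uniqueness of the maximizer then gives $U_{t+2}=U_{t+1}$, so $S_{t+1}=\dots=S_{t'}=S_t$.

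Now let $r=1$ and $g_t=YS_t$, so that $u_{t+1}$ is a positive multiple of $\beta_tu_t+g_t$. If the $j$-th sign increases in this step, then $y_j^{\mathrm T}u_{t+1}\ge0\ge y_j^{\mathrm T}u_t$, and therefore $y_j^{\mathrm T}g_t\ge0$. If it decreases, then likewise $y_j^{\mathrm T}g_t\le0$. Summation gives $\langle g_{t+1}-g_t,g_t\rangle\ge0$, and thus

$$\|g_{t+1}\|^2\ge\|g_t\|^2+\|g_{t+1}-g_t\|^2.\tag{4.3}$$

If $S_t=S_{t'}$, it follows that $g_t=\dots=g_{t'}=:g$. During these steps the $j$-th sign is nondecreasing if $y_j^{\mathrm T}g>0$ and nonincreasing if $y_j^{\mathrm T}g<0$. If $y_j^{\mathrm T}g=0$, it can only change to zero and remain there. Each sign is therefore monotone with equal end values, and so it is constant. ∎

**Theorem 1** *Let $n\ge D$. Under the assumptions of Lemma 2, the iteration (2.2) makes at most $(900\,rn/D)^D$ sign changes on any data with at most $n$ points.*

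*Proof:* The entries of $Y^{\mathrm T}U$ are at most $rn$ linear functions on $\mathbb{S}\subset\mathbb{R}^{mr}$. Since $mr\le4D$, Lemma 1 shows that they realize at most $(324\,e\,rn/D)^D$ sign matrices. By Lemma 2, a sign matrix which has been left does not recur. ∎

## 5 Construction of a Reflected Counter

Let $f_1,\dots,f_D$ be orthonormal, and set $f_0=0$.

**Lemma 3** *Let $M\ge1$ be odd and $K=3M+2$. There is a threshold system consisting of $D$ levels of $K$ switches each, with the vectors of level $l$ in $\operatorname{span}\{f_l,f_{l-1}\}$, which has a simple run of length at least $KM^{D-1}$.*

*Proof:* A system with $l$ levels is said to receive the *input* $\eta$ when $z(x)$ is replaced in the fields by $z(x)+\eta f_l$. Write $w(x)=\langle z(x),f_l\rangle$, and let $\mathbf0$ and $\mathbf1$ be the states with all switches off and on. Systems with the following properties are constructed by induction on $l$.

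(a) Every vector of level $l$ has $f_l$-component at least $1$.

(b) For some positive input there is a simple run from $\mathbf0$ to $\mathbf1$. For the input $0$ there is a simple run from $\mathbf1$ to $\mathbf0$. Both have the same length $T_l$.

(c) In both runs, $w$ takes its final value only in the final state.

*Adding a level.* Let a system with $l-1$ levels be given. It is called the old system, and $w$ now denotes its top coordinate. Let $b_i,\varphi_i,\psi_i$, $i=1,\dots,K$, be any real numbers. For large $R$, the equation

$$\rho_i(\rho_i-R)+b_i^2=\varphi_i-\psi_i\tag{5.1}$$

has a root $\rho_i=R+O(1/R)\ge1$. Put $Z_p=\rho_1+\dots+\rho_p$ and $B_p=b_1+\dots+b_p$, and define new switches by

$$a_i=\rho_if_l+b_if_{l-1},\qquad\theta_i=\rho_i(Z_{i-1}+R)+b_iB_{i-1}+\varphi_i.\tag{5.2}$$

When the new level is at position $p$, the old system receives the input $B_p$. If the enlarged system receives the input $\eta$, the new fields are

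$$h_i=\rho_i(Z_p-Z_{i-1}+\eta-R)+b_i(B_p-B_{i-1})+b_iw-\varphi_i.\tag{5.3}$$

As $R\to\infty$, this equals $R^2(p-i+1)+O(1)$ for $\eta=R$ and $R^2(p-i)+O(1)$ for $\eta=0$. Fix $R$ so large that these leading terms determine the sign whenever they do not vanish. Then every new switch keeps its value, with at most one exception. By (5.1) and (5.3), the exceptional field is

$$h_{p+1}=b_{p+1}w-\varphi_{p+1}\quad(\eta=R,\ p<K),\qquad h_p=b_pw-\psi_p\quad(\eta=0,\ p>0).\tag{5.4}$$

Thus the conditions for advancing and for retreating can be prescribed independently.

For $l=1$ there is no old system. The choice $b_i=0$, $\varphi_i=-1$, $\psi_i=1$ gives (a)–(c) with $T_1=K$.

*Choice of the couplings.* Let $l\ge2$. Let $\eta_0$ be the positive input of the old system, and let $W=w(\mathbf1)$. For $g=0,\dots,M$ set $s_g=(-1)^{g+1}$ and

$$b_{3g+1}=s_g,\qquad b_{3g+2}=-s_g,\qquad b_{3g}=s_g\eta_0\ \ (g\ge1).\tag{5.5}$$

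Let the $g$-th *target* be the old state $\mathbf1$ for odd $g$ and $\mathbf0$ for even $g$. At positions $3g$ and $3g+2$, the old system receives the input $\eta_0$ for odd $g$ and $0$ for even $g$. It therefore runs from the opposite state to the $g$-th target and rests there. At position $3g+1$ the input is shifted by $s_g$. By (a), this only reinforces the fields at the target, so the old system rests there as well.

Set $w_g=W-\frac12$ for odd $g$ and $w_g=\frac12$ for even $g$. By (a) and (c), the number $s_g(w-w_g)$ is positive at the $g$-th target and negative earlier in the run leading to it. Choose

$$\varphi_{3g+1}=s_gw_g,\qquad\psi_{3g+2}=-s_gw_g.\tag{5.6}$$

Give all remaining $\varphi_i$ the value $-C$ and all remaining $\psi_i$ the value $C$, where $C>W\max_i|b_i|$.

*The two runs.* Start at $\mathbf0$ with input $R$. By (5.4), the new level waits at position $3g$ until the old system is at the $g$-th target. It then advances without waiting to position $3g+3$, or to $K$ if $g=M$, while the old system rests. No waiting occurs for $g=0$, and the old system performs a complete run for each $g=1,\dots,M$. Since $M$ is odd, the final state is $\mathbf1$.

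Next start at $\mathbf1$ with input $0$. The new level waits at position $3g+2$ until the old system is at the $g$-th target. It then retreats without waiting to position $3g-1$, or to $0$ if $g=0$. The old system performs a complete run for each $g=M-1,\dots,0$, and the final state is $\mathbf0$.

In both cases exactly one switch changes per step, the last step is made by the new level, and the final state is its own successor. Hence (a)–(c) hold with $T_l=K+MT_{l-1}$. For $l=D$, the positive input is absorbed into the thresholds. ∎

## 6 Lower Bound for the Iterative Schemes

Let $\hat e_b$ and $e_c$ denote the standard basis vectors of $\mathbb{R}^m$ and $\mathbb{R}^r$, and let $E=[\hat e_1,\dots,\hat e_r]\in\mathbb{S}$. With $\operatorname{sym}X=\frac12(X+X^{\mathrm T})$, the orthogonal projector onto the tangent space $\mathcal{T}$ of $\mathbb{S}$ at $E$ is

$$\Pi X=X-E\operatorname{sym}(E^{\mathrm T}X).\tag{6.1}$$

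Note that $\Pi E=0$. Changing one entry of $S_t$ changes only one column of $YS_t$. The next lemma shows that this still allows every dimension of $\mathcal{T}$ to be used by the counter.

**Lemma 4** *There are an orthonormal basis $f_1,\dots,f_D$ of $\mathcal{T}$ and indices $c_1,\dots,c_D\le r$ such that every element of $\operatorname{span}\{f_l,f_{l-1}\}$ has the form $\Pi(ve_{c_l}^{\mathrm T})$ with $v\perp\hat e_{c_l}$.*

*Proof:* Let $c\le r$ and $b\ne c$. Then $\Pi(\hat e_be_c^{\mathrm T})$ equals $\hat e_be_c^{\mathrm T}$ for $b>r$ and $\frac12(\hat e_be_c^{\mathrm T}-\hat e_ce_b^{\mathrm T})$ for $b\le r$. Up to sign, this matrix depends only on the pair $\{c,b\}$. After normalization, the $D$ pairs give an orthonormal basis of $\mathcal{T}$. List them as

$$\{1,m\},\dots,\{1,2\},\ \{2,m\},\dots,\{2,3\},\ \{3,m\},\dots$$

Each pair after the first shares with its predecessor an index $c_l\le r$. Set $c_1=1$. The claim follows by linearity. ∎

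The following expansion has an error proportional to the step length. For this reason a single data set serves for all amounts of damping.

**Lemma 5** *Let $\kappa>0$. For sufficiently small $\epsilon>0$, suppose that $U\in\mathbb{S}$ and $A\in\mathbb{R}^{m\times r}$ lie within distance $\kappa\epsilon$ of $E$, and let $0<\alpha\le1$. Then $(1-\alpha)U+\alpha A$ has rank $r$, and*

$$\operatorname{pol}\big((1-\alpha)U+\alpha A\big)=(1-\alpha)U+\alpha V,\qquad V=E+\Pi A+O(\epsilon^2),\tag{6.2}$$

*uniformly in $U$, $A$ and $\alpha$.*

*Proof:* Set $\Delta=A-U=O(\epsilon)$ and $X=U+\alpha\Delta$. Then $X^{\mathrm T}X=I+2\alpha\operatorname{sym}(U^{\mathrm T}\Delta)+O(\alpha^2\epsilon^2)$ is invertible, and

$$\operatorname{pol}(X)=U+\alpha\Delta-\alpha U\operatorname{sym}(U^{\mathrm T}\Delta)+O(\alpha^2\epsilon^2)=U+\alpha\Pi\Delta+O(\alpha\epsilon^2).$$

From $U^{\mathrm T}U=I$ it follows that $\operatorname{sym}(E^{\mathrm T}(U-E))=O(\epsilon^2)$. Hence $\Pi U=U-E+O(\epsilon^2)$. Substituting $\Pi\Delta=\Pi A-\Pi U$ gives (6.2). ∎

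**Theorem 2** *Let $m\ge2$, $1\le r\le m$ and $n\ge48D$. There are centered and sphered data with at most $n$ points in $\mathbb{R}^m$, and a nonempty open subset of $\mathbb{S}$, with the following property. For every $U_0$ in this subset and every bounded sequence $\beta_t\ge0$, the iteration (2.2) is well defined and makes at least*

$$\Big(\frac{n}{12D}\Big)^D\tag{6.3}$$

*sign changes.*

*Proof:* Let $M$ be the largest odd integer with $6D(M+2)\le n$. Then $M>n/(6D)-4\ge n/(12D)$. Apply Lemma 3 in the basis of Lemma 4, and let $x^0,\dots,x^T$ be the resulting simple run. Each switch has a column $c(j)$ and a vector $v_j\perp\hat e_{c(j)}$ with $a_j=\Pi(v_je_{c(j)}^{\mathrm T})$.

*The data.* For each switch take the point

$$y_j=\epsilon v_j+\epsilon^2v_j',\tag{6.4}$$

where $v_j'$ is chosen below, independently of $\epsilon$. Let $B$ be a power of two with $m\le B<2m$. Let $H\in\{\pm1\}^{m\times B}$ consist of $m$ rows of a Hadamard matrix, so that $HH^{\mathrm T}=BI$. Adjoin the $B$ columns of

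$$\tilde H=\Big(I-\frac1B\sum_{j\in J}y_jy_j^{\mathrm T}\Big)^{1/2}H=H+O(\epsilon^2).\tag{6.5}$$

The resulting data matrix $Y$ satisfies $YY^{\mathrm T}=BI$ exactly.

For $x\in\{0,\frac12,1\}^J$ define a sign matrix $S(x)$ as follows. The rows belonging to $\tilde H$ form $H^{\mathrm T}E$. The row belonging to $y_j$ has the entry $2x_j-1$ in column $c(j)$. In any other column $b$ it has the entry $-1$ if $v_j^{\mathrm T}\hat e_b<0$, and $+1$ otherwise. Then

$$A(x):=\frac1BYS(x)=E+\frac\epsilon B\Big(2\sum_{j\in J}x_jv_je_{c(j)}^{\mathrm T}+Z\Big)+O(\epsilon^2),\tag{6.6}$$

where the matrix $Z$ does not depend on $x$, $\epsilon$ or the $v_j'$. Let $\kappa$ exceed the norm of the coefficient of $\epsilon$ in (6.6) for all $x$. Define $v_j'$ by

$$\hat e_{c(j)}^{\mathrm T}v_j'=-\frac{2\theta_j+\langle a_j,Z\rangle}{B},\qquad\hat e_b^{\mathrm T}v_j'=\kappa\|v_j\|+1\quad(b\ne c(j)).\tag{6.7}$$

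*One step.* Suppose that $\|U_t-E\|<\kappa\epsilon$ and $S_t=S(x)$. Lemma 5 with $\alpha_t=B/(B+\beta_t)$ gives

$$U_{t+1}=(1-\alpha_t)U_t+\alpha_tV_t,\qquad V_t=E+\frac\epsilon B\big(2z(x)+\Pi Z\big)+O(\epsilon^2).\tag{6.8}$$

For small $\epsilon$, it follows that $\|V_t-E\|<\kappa\epsilon$ and $\|U_{t+1}-E\|<\kappa\epsilon$. By (6.4), (6.5) and (6.7), all entries of $Y^{\mathrm T}V_t$ outside the places $(j,c(j))$ have the fixed signs prescribed by $S(x)$. The remaining entries are

$$y_j^{\mathrm T}V_te_{c(j)}=\frac{2\epsilon^2}{B}h_j(x)+O(\epsilon^3).\tag{6.9}$$

There are finitely many $x$. Hence $\epsilon$ can be fixed, independently of the $\beta_t$, so that the remainder in (6.9) is at most half the leading term in modulus whenever $h_j(x)\ne0$.

*The run is followed.* Put $x^{\nu+1/2}=\frac12(x^\nu+x^{\nu+1})$. These half-integer states account for an iterate which lands exactly on a separating hyperplane.

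Suppose that $S_t=S(x^\nu)$ for an integer $\nu<T$, and let $j$ be the switch which changes next. Every entry other than $(j,c(j))$ has the same nonzero sign in $Y^{\mathrm T}U_t$ and in $Y^{\mathrm T}V_t$. By (6.8) it keeps this sign, so the next index is $\nu$, $\nu+\frac12$ or $\nu+1$. While the index remains $\nu$, the entry $(j,c(j))$ is repeatedly averaged with numbers of the opposite sign which are bounded away from zero. Since $\inf_t\alpha_t>0$, the index increases after finitely many steps.

Suppose next that $S_t=S(x^{\nu+1/2})$. Let $j'$ be the switch which changes after $j$, if there is one. Changing $x_j$ shifts $h_j$ by $\|a_j\|^2$ in the direction of the change, so $j'\ne j$. For $i\ne j'$, both $h_i(x^\nu)$ and $h_i(x^{\nu+1})$ have the sign $2x_i^{\nu+1}-1$, and so does their average $h_i(x^{\nu+1/2})$. Thus the next index is $\nu+1$, $\nu+\frac32$ or $\nu+2$.

By Lemma 5 with $\alpha=1$ and by (6.9), the matrix $U_0=\operatorname{pol}(A(x^0))$ satisfies $\|U_0-E\|<\kappa\epsilon$ and $S_0=S(x^1)$. Both conditions hold in a neighborhood of $U_0$. From there the index increases from $1$ to $T$ in increments of at most $\frac32$. The number of sign changes is therefore at least $\frac23(T-1)\ge M^D$.

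*Centering and sphering.* Replace $Y$ by $\lambda[Y,-Y]$, where $\lambda>0$ is chosen to sphere the data. The effect on the iterates is the same as that of dividing each $\beta_t$ by $2\lambda$. Since $B<2m\le4D$, the number of points is $2(B+DK)\le6D(M+2)\le n$. ∎

**Remark 1** *Theorems 1 and 2 together give (1.1). For $r=1$ the two bounds differ only by a factor $C^m$ with an absolute constant $C$. For $r>1$ with damping, only the lower bound is claimed.*

## 7 Application to $k$-Means Clustering

Lloyd's method assigns each data point to the nearest of $k$ centers and then replaces each center by the mean of its points. Let $L(n,k,d)$ be the largest number of changes of partition on at most $n$ unweighted points in $\mathbb{R}^d$, taken over all runs without ties or empty clusters.

Moving a single point between clusters would disturb the centers too much for the present purpose. A switch is therefore represented by two nearby points which exchange clusters. For this to work, the bisector of the two centers must always pass between these points, although its location depends quadratically on the other switches. The counter below is designed so that the harmful quadratic terms are *linear on the states which are visited*. They can then be cancelled by a fixed correction of the data.

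Let $k\ge2$ and $q,M\ge1$. In this section set $K=3M+1$ and $\Lambda=(k-1)q$. For a vector of positions $p\in\{0,\dots,K\}^\Lambda$, use the conventions $p_0=K$ and $p_{\Lambda+1}=0$. All congruences are modulo $3$. Call $p$ *admissible* if

$$p_l\not\equiv0\quad\Longrightarrow\quad p_{l-1}=K,\qquad l=1,\dots,\Lambda.\tag{7.1}$$

Since $K\equiv1$, all levels below such an $l$ are then at $K$. Define a simultaneous update by

$$p_l^+=\begin{cases}0,&p_{l+1}\equiv2,\\ p_l+1,&p_{l+1}\not\equiv2\ \text{ and }\ p_l<K=p_{l-1},\\ p_l,&\text{otherwise.}\end{cases}\tag{7.2}$$

**Lemma 6** *The update (7.2) preserves admissibility. Starting from $(K,\dots,K,0)$, it changes the state in each of its first $KM^{\Lambda-1}$ steps.*

*Proof:* Let $p$ be admissible, $l\ge2$ and $p_l^+\not\equiv0$. If $p_l^+=p_l+1$, then $p_{l-1}=K$ and $p_l\not\equiv2$. If $p_l^+=p_l$, then $p_{l-1}=K$ by (7.1), and hence $p_l=K\not\equiv2$ by (7.2). In both cases $p_{l-1}^+=K$.

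Now suppose that $p_l=0$, that all lower levels are at $K$, and that all higher positions are multiples of $3$. The higher levels rest until $p_l=K$. Let $T_l$ be the time this takes, so that $T_1=K$. For $l\ge2$, level $l$ advances three times, and in the third step level $l-1$ is reset to $0$. Level $l$ then waits for $T_{l-1}$ steps. After $M$ such cycles, one further step brings it to $K$. Thus $T_l=K+MT_{l-1}$, and every step changes the state. ∎

Divide the levels into $k-1$ consecutive groups $I_g=\{(g-1)q+1,\dots,gq\}$. Group $g$ will be placed between clusters $g$ and $g+1$. Let $f_1,f_2,\dots$ run cyclically through an orthonormal basis of $\mathbb{R}^{2q+1}$, and let $f_0=0$. Set $\gamma_l=2$ if $l-1$ and $l$ belong to the same group, and $\gamma_l=-1$ otherwise. Let $\omega(i)=0,1,-1$ for $i\equiv0,1,2$, respectively, and let $\delta_i=\omega(i)-\omega(i-1)$.

For a large parameter $P\ge2$, the $i$-th switch of level $l$ is given the vector and threshold

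$$a_{l,i}=P^{2l}f_l+\gamma_l^{-1}P^{2l-1}\delta_if_{l-1},\qquad
\theta_{l,i}=\begin{cases}2P^{4l}(i-1)+P^{4l-3}(K-\frac12),&l\ge2,\ i\equiv1,\\ P^{4l}(2i-3),&\text{otherwise.}\end{cases}\tag{7.3}$$

In the state $p$, the switches with $i\le p_l$ are on. Their sums over a level and over a group are

$$X_l=P^{2l}p_lf_l+\gamma_l^{-1}P^{2l-1}\omega(p_l)f_{l-1},\qquad\xi_g=\sum_{l\in I_g}X_l,\tag{7.4}$$

with $\xi_g=0$ for $g\notin\{1,\dots,k-1\}$. Two adjacent groups involve at most $2q+1$ consecutive vectors $f_l$. Every inner product below is taken within a group or between adjacent groups, so it may be evaluated as if all $f_l$, $l\ge1$, were orthonormal. For $l\in I_g$ define

$$h_{l,i}=\langle a_{l,i},\,2\xi_g-\xi_{g-1}-\xi_{g+1}\rangle-\theta_{l,i}.\tag{7.5}$$

**Lemma 7** *For sufficiently large $P$ and every admissible $p$, it holds that $|h_{l,i}|\ge\frac12P^{4l-3}$, and $h_{l,i}>0$ exactly when $i\le p_l^+$.*

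*Proof:* By (7.3)–(7.5),

$$h_{l,i}=P^{4l+1}\omega(p_{l+1})+2P^{4l}p_l-\theta_{l,i}+2\gamma_l^{-2}P^{4l-2}\delta_i\,\omega(p_l)+P^{4l-3}\delta_i\,p_{l-1},\tag{7.6}$$

where the last two terms are absent for $l=1$. If $p_{l+1}\not\equiv0$, the first term dominates. For $p_{l+1}\equiv2$ all fields of the level are negative, and $p_l^+=0$. For $p_{l+1}\equiv1$ they are all positive, and $p_l^+=p_l=K$.

Let $p_{l+1}\equiv0$. The coefficient of $P^{4l}$ in (7.6) is at least $2$ for $i\le p_l$ and at most $-1$ for $i\ge p_l+2$. It remains to consider $i=p_l+1$. If $l=1$ or $p_l\not\equiv0$, this coefficient is $1$, and $p_l^+=p_l+1$ because $p_{l-1}=K$. Otherwise $\omega(p_l)=0$ and $\delta_i=1$, so that

$$h_{l,i}=P^{4l-3}\big(p_{l-1}-K+\tfrac12\big).$$

This has the required modulus, and it is positive exactly when $p_{l-1}=K$. ∎

**Lemma 8** *There are functions $\chi_l$ on $\{0,\dots,K\}$ with $\chi_l(0)=0$ such that, for every admissible $p$ and $g=1,\dots,k-1$,*

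$$Q_g:=\|\xi_g\|^2-2\langle\xi_{g-1},\xi_g\rangle=\sum_{l\in I_g}\chi_l(p_l).\tag{7.7}$$

*Proof:* Only equal or consecutive levels contribute to the inner products. With $X_0=0$, the quantity $Q_g$ is therefore the sum over $l\in I_g$ of $\|X_l\|^2\pm2\langle X_l,X_{l-1}\rangle$, where the minus sign belongs to the lowest level of the group. The first term depends only on $p_l$. For $l\ge2$ the second is a constant multiple of $\omega(p_l)p_{l-1}$, and this equals $\omega(p_l)K$ by (7.1). Both terms vanish for $p_l=0$. ∎

**Theorem 3** *For $k\ge2$, $d\ge5$ and $n\ge20kd$,*

$$\Big(\frac{n}{20kd}\Big)^{(k-1)\lfloor(d-3)/2\rfloor}\le L(n,k,d)\le\Big(\frac{17kn}{d}\Big)^{kd}.\tag{7.8}$$

*Proof:* The upper bound is the counting argument of [9]. Each change of partition decreases the sum of squared distances, so no partition recurs. A partition is determined by the signs of at most $nk(k-1)/2$ quadratic polynomials in the $kd$ coordinates of the centers. Lemma 1 with $\mathcal{V}=\mathbb{R}^{kd}$ bounds their number by $(6ekn/d)^{kd}$.

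For the lower bound, set $q=\lfloor(d-3)/2\rfloor$, $M=\lfloor n/(10kd)\rfloor$ and $N=5qK$. Fix $P$ as in Lemma 7. The data are placed in $\mathbb{R}^2\oplus\mathbb{R}^{2q+1}\subset\mathbb{R}^d$.

*The data.* Let $v_g\in\mathbb{R}^2$ be $(1,0)$ for odd $g$ and $(0,1)$ for even $g$. Define a staircase in $\mathbb{R}^2$ by $\mu_1=0$ and $\mu_{g+1}=\mu_g+v_g$. For $l\in I_g$ and $i=1,\dots,K$, take the two points

$$y_{l,i}^\pm=\frac{\mu_g+\mu_{g+1}}2\pm\frac N2\big(\epsilon a_{l,i}+\epsilon^2a_{l,i}'\big),\qquad a_{l,i}'=-\theta_{l,i}v_g+\big(\chi_l(i)-\chi_l(i-1)\big)v_{g-1}.\tag{7.9}$$

A state $p$ defines a partition. If $i\le p_l$, then $y_{l,i}^+$ lies in cluster $g+1$ and $y_{l,i}^-$ in cluster $g$. Otherwise the two points are exchanged.

Each cluster receives at most $2qK$ of these points, and their number does not depend on $p$. Fill cluster $g$ up to size $N$ with copies of one further point, chosen so that the cluster mean is $\mu_g$ when all switches are off. As $\epsilon\to0$, the distance from this point to $\mu_g$ tends to a limit of at most $(qK/\sqrt2)/(3qK)<\frac14$. The copies may be made distinct by a small perturbation which preserves their mean. The total number of points is $kN\le20kqM\le n$.

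*The centers.* Let $p$ be admissible. Let $\zeta_g$ be the sum of the $a_{l,i}'$ over those switches of group $g$ which are on, with $\zeta_g=0$ and $Q_g=0$ for $g\notin\{1,\dots,k-1\}$. The cluster means are

$$\mu_g(p)=\mu_g+\epsilon(\xi_{g-1}-\xi_g)+\epsilon^2(\zeta_{g-1}-\zeta_g).\tag{7.10}$$

For small $\epsilon$, the filling points are strictly nearest to their own centers. Also, only the centers $g$ and $g+1$ compete for the points of group $g$. Since $v_g$ is orthogonal to $v_{g-1}$ and to $\mathbb{R}^{2q+1}$, expansion gives

$$\|y_{l,i}^\pm-\mu_g(p)\|^2-\|y_{l,i}^\pm-\mu_{g+1}(p)\|^2=\epsilon^2\big(\pm Nh_{l,i}+F_g\big)+O(\epsilon^3),\tag{7.11}$$

where

$$F_g=\|\xi_{g-1}-\xi_g\|^2-\|\xi_g-\xi_{g+1}\|^2+\langle v_g,\zeta_{g+1}-\zeta_{g-1}\rangle.\tag{7.12}$$

*The cancellation.* By (7.9), Lemma 8 and $v_{g-2}=v_g$, it holds that $\langle v_g,\zeta_{g\pm1}\rangle=Q_{g\pm1}$. Substituting the definition of $Q_{g\pm1}$ into (7.12) removes every contribution of the larger group $g+1$ and leaves

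$$F_g=2\langle\xi_{g-2},\xi_{g-1}\rangle-2\langle\xi_{g-1},\xi_g\rangle.\tag{7.13}$$

Let $l_0$ be the lowest level of $I_g$. By (7.4), $|\langle\xi_{g-1},\xi_g\rangle|\le KP^{4l_0-3}$, and the other product in (7.13) obeys this bound with an additional factor $P^{-4q}$. With Lemma 7, for all $l\in I_g$,

$$|F_g|\le2K(1+P^{-4q})P^{4l_0-3}<\tfrac52KP^{4l_0-3}\le N|h_{l,i}|.\tag{7.14}$$

There are finitely many admissible states. Hence $\epsilon$ can be fixed so that (7.11) always has the sign of $\pm h_{l,i}$. By Lemma 7, one step of Lloyd's method then takes the partition of $p$ to the partition of $p^+$, without ties or empty clusters.

Start from the means belonging to $(K,\dots,K,0)$. By Lemma 6, the first assignment is followed by at least $KM^{\Lambda-1}-1\ge M^\Lambda$ changes of partition. Since $M\ge n/(20kd)$, the lower bound follows. ∎

**Remark 2** *The lower exponent in (7.8) is at least $kd/12$. For $n\ge(20kd)^2$ it follows that $n^{kd/24}\le L(n,k,d)\le n^{2kd}$, which is (1.2).*

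**Remark 3** *For $k=2$ the exponent can be determined to within one. On data invariant under $y\mapsto-y$, Lloyd's method with centers $\pm u$ coincides, up to scaling, with the undamped iteration (2.2) for $r=1$. Without damping, no zero signs occur in the proof of Theorem 2. Hence $L(n,2,d)=\Omega(n^{d-1})$ for every fixed $d\ge2$, while hyperplanes induce only $O(n^d)$ partitions.*

## 8 Conclusion

In fixed dimension, the worst-case number of sign changes has been shown to be $\Theta(n^D)$ for the undamped $\ell_1$ iteration with any number of components. The same order holds for the scheme (2.3) with $0<\tau\le1/\max G$, and centering and sphering do not reduce it. For Lloyd's method with $d\ge5$ and $n\ge(20kd)^2$, the worst-case count has been shown to be $n^{\Theta(kd)}$.

Two gaps remain for Lloyd's method. The exponents in (7.8) differ by a factor of about two for large $k$ and $d$, and the construction does not show growth of the exponent with $k$ when $d\le4$. Finally, all examples use chosen starting values and widely separated scales, and the iterates move very little along them. The results therefore concern the time needed to settle the partition exactly. They are compatible with early termination under a tolerance and with the polynomial smoothed bound of [2].

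## References

[1] N. AMENTA and G.M. ZIEGLER, *Deformed products and maximal shadows of polytopes*, Contemporary Mathematics, Vol. 223, pp. 57–90, 1999.

[2] D. ARTHUR, B. MANTHEY and H. RÖGLIN, *Smoothed analysis of the $k$-means method*, Journal of the ACM, Vol. 58, No. 5, 2011.

[3] D. ARTHUR and S. VASSILVITSKII, *How slow is the $k$-means method?*, Proceedings of the 22nd Symposium on Computational Geometry, pp. 144–153, 2006.

[4] S. BASU, R. POLLACK and M.-F. ROY, *On the Betti numbers of sign conditions*, Proceedings of the American Mathematical Society, Vol. 133, No. 4, pp. 965–974, 2005.

[5] J. BLÖMER, C. LAMMERSEN, M. SCHMIDT and C. SOHLER, *Theoretical analysis of the $k$-means algorithm – a survey*, arXiv:1602.08254, 2016.

[6] S. DASGUPTA, *How fast is $k$-means?*, Proceedings of the 16th Conference on Learning Theory, p. 735, 2003.

[7] E. GOLES and J. OLIVOS, *The convergence of symmetric threshold automata*, Information and Control, Vol. 51, pp. 98–104, 1981.

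[8] S. HAR-PELED and B. SADRI, *How fast is the $k$-means method?*, Algorithmica, Vol. 41, pp. 185–202, 2005.

[9] M. INABA, N. KATOH and H. IMAI, *Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering*, Proceedings of the 10th Symposium on Computational Geometry, pp. 332–339, 1994.

[10] S.L. KEELING and K. KUNISCH, *Robust $\ell_1$ approaches to computing the geometric median and principal and independent components*, SFB-Report No. 2014-003, Graz, 2014.

[11] V. KLEE and G.J. MINTY, *How good is the simplex algorithm?*, Inequalities III, Academic Press, New York, pp. 159–175, 1972.

[12] N. KWAK, *Principal component analysis based on L1-norm maximization*, IEEE Transactions on Pattern Analysis and Machine Intelligence, Vol. 30, pp. 1672–1680, 2008.

[13] S.P. LLOYD, *Least squares quantization in PCM*, IEEE Transactions on Information Theory, Vol. 28, pp. 129–137, 1982.

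[14] B. MANTHEY, N. MORAWIETZ, J. VAN RHIJN and F. SOMMER, *Complexity of local search for Euclidean clustering problems*, arXiv:2312.14916.

[15] P.P. MARKOPOULOS, G.N. KARYSTINOS and D.A. PADOS, *Optimal algorithms for $L_1$-subspace signal processing*, IEEE Transactions on Signal Processing, Vol. 62, pp. 5046–5058, 2014.

[16] F. NIE, H. HUANG, C. DING, D. LUO and H. WANG, *Robust principal component analysis with non-greedy $\ell_1$-norm maximization*, Proceedings of the 22nd International Joint Conference on Artificial Intelligence, pp. 1433–1438, 2011.

[17] A. VATTANI, *$k$-means requires exponentially many iterations even in the plane*, Discrete and Computational Geometry, Vol. 45, pp. 596–616, 2011.

[18] P. WANG, H. LIU and A.M.-C. SO, *Linear convergence of a proximal alternating minimization method with extrapolation for $\ell_1$-norm principal component analysis*, SIAM Journal on Optimization, Vol. 33, pp. 684–712, 2023.

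[19] Y. YANG, *On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for $L_1$-norm PCA*, arXiv:2302.07712, 2023.
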